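# The Memory–Confidence Trade-off for Local Triangle Counts in Random-Order Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order network analysis needs to know where the triangles of a graph lie. We study how much memory this takes when the $m$ edges of an $n$-vertex graph are read once, in uniformly random order, with $n$ and $m$ known. The number $t_v$ of triangles at each vertex $v$ must be estimated within $\varepsilon(t_v+\lambda)$, with failure probability $\delta$ per vertex. For constant $\varepsilon$ and $\delta\ge n^{-3}$, we give an adaptive sampler with a shrinkage estimator that uses

$$\widetilde O\Big(n+\frac{m}{\lambda^{3/4}}+\min\Big\{\frac{m}{\sqrt\lambda},\frac{m}{\delta\lambda}\Big\}\Big)$$

bits. We prove that the last term is necessary for every one-pass algorithm when $\lambda\gtrsim\log^2 n$ and the average degree is between constant multiples of $\lambda$ and $n^{1/3}$. In that range, this determines the optimal memory up to logarithmic factors for all $n^{-3}\le\delta\le\lambda^{-1/4}$. For larger $\delta$, the term $m/\lambda^{3/4}$ is necessary for reservoirs that adapt only after observing a triangle. Horvitz–Thompson estimators on non-adaptive reservoirs need $\Omega(m/\sqrt\lambda)$ edges, even when $\varepsilon$ and $\delta$ are small constants.

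## 1 Introduction

Triangles are the most widely used higher-order pattern in network analysis. Their counts at vertices give clustering coefficients and features for spam detection [3]. Their counts at edges define the triangle-weighted graph, on which motif-based clustering operates [4]. Large networks are often available only as edge streams, and many algorithms estimate these local counts from a reservoir of edges [1, 8, 18, 20].

Ahmed and Duffield [1] proposed two ways to improve such estimates. One is *adaptivity*: an edge found in a sampled triangle is more likely to be kept. The other is *shrinkage*: inverse-probability estimates are reduced according to what the sample shows. On randomly permuted streams, the combination performed much better than uniform sampling. Their theorems establish unbiasedness and give variance estimators. They leave open how much memory a given accuracy requires, and whether adaptivity and shrinkage can change its order of magnitude.

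The natural benchmark is the square-root bound for global counting. McGregor and Vorotnikova [19] estimate the total number $T$ of triangles in a random-order stream with $\widetilde O(m/\sqrt T)$ space. Local counting has a further difficulty, because one memory must serve all vertices at once.

**Contributions.** Let $\lambda$ be the smallest local count that we wish to estimate with relative accuracy. For constant $\varepsilon$, $\lambda\gtrsim\log^2n$ and $\lambda\lesssim m/n\lesssim n^{1/3}$, we obtain the following bounds, up to logarithmic factors.

| Failure probability per vertex | Memory (Theorem 1) | Matching lower bound holds for |
|---|---|---|
| $n^{-3}\le\delta\le\lambda^{-1/2}$ | $m/\sqrt\lambda$ | all one-pass algorithms (Theorem 2) |
| $\lambda^{-1/2}\le\delta\le\lambda^{-1/4}$ | $m/(\delta\lambda)$ | all one-pass algorithms (Theorem 2) |
| $\lambda^{-1/4}\le\delta\le1/2$ | $m/\lambda^{3/4}$ | triangle-triggered reservoirs (Theorem 3) |

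The algorithm works on every graph and needs no bound on the number of triangles that share an edge or a vertex. It also estimates weighted sums over the triangles at a vertex, and hence products of the triangle-weighted adjacency matrix with a fixed vector.

Theorem 4 shows that a reservoir with neither adaptivity nor data-dependent weights cannot beat $m/\sqrt\lambda$. The two principles of [1], used together in a different sampler, therefore save a polynomial factor.

## 2 Adaptive Sampling Framework

### 2.1 Notation and Problem Definition

Let $G$ be a simple graph on $[n]$ whose $m$ edges arrive in uniformly random order. The algorithm knows $n$ and $m$. Let $H_v$ be the set of triangles containing $v$, and let $t_v=|H_v|$. For $\varphi:H_v\to[0,1]$, put $t_v(\varphi)=\sum_{h\in H_v}\varphi(h)$. The entry $A_{vx}$ of the triangle-weighted adjacency matrix $A$ is the number of triangles containing the edge $vx$.

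An algorithm is **$(\varepsilon,\lambda,\delta)$-accurate** if, for every $G$ and $v$,

$$\mathbb P\big(|\hat t_v-t_v|>\varepsilon(t_v+\lambda)\big)\le\delta .$$

The probability is over the order and the algorithm's coins. The vertex $v$ is fixed in advance but is revealed only after the stream. Define

$$\beta=\beta(\lambda,\delta)=\min\{\lambda^{-1/2},\,1/(\delta\lambda)\}.$$

We give the $i$th arrival the $i$th order statistic of $m$ uniform variables on $[0,1]$. These can be generated one at a time. The edges then have independent uniform **timestamps** $\tau_e$.

The **link** of $v$ is the graph on its neighbors with an edge $xy$ for every triangle $vxy$. When $v$ is fixed, we write $g_x=A_{vx}$ for the degree of $x$ in the link. Thus $\sum_xg_x=2t_v$.

### 2.2 Algorithm Description and Key Intuition

Let $\eta$ be a sufficiently small absolute constant times $\varepsilon$, and let $L=\lceil400\eta^{-2}\ln n\rceil$. We replace $\lambda$ by $\min\{\lambda,n^2\}$, which affects the claimed memory only through its $n$ term. If $\lambda<L^8$, the whole graph fits within the claimed memory. We therefore assume $L^8\le\lambda\le n^2$.

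We run Algorithm 1 at each scale $\Lambda=\lambda,2\lambda,4\lambda,\dots$, up to the first scale that is at least $n^2$. Scale $\Lambda$ serves the vertices with $t_v\le\Lambda$. Its parameters are

$$a=L\Lambda^{1/2},\quad b=\Lambda^{3/4},\quad p_X=L^2\Lambda^{-1/2},\quad p_Y=L^2\Lambda^{-1/4},\quad \alpha=\Lambda^{-1/4},\quad \rho=L^4\max\{\lambda^{-3/4},\beta\}.$$

We have $a\le b$, $\alpha\le1/4$ and $p_X,p_Y,\rho\le1$. For $\theta\in\{a,b\}$, define the shrinkage factor

$$\psi_\theta(g)=\min\{1,\max\{0,2-g/\theta\}\}.$$

It equals $1$ for $g\le\theta$ and $0$ for $g\ge2\theta$.

> **Algorithm 1: Sampling at scale $\Lambda$.** Every edge is handled in both orientations.
>
> *Window sampler*
>
> 1. Put each vertex in $X$ with probability $p_X$ and in $Y$ with probability $p_Y$, all independently.
> 2. Store permanently each edge $xy$ with $x\in X$, $y\in Y$ and $\tau_{xy}\le1/4$.
> 3. Store for a time $\alpha$ each edge $vx$ with $x\in X$ and $1/4<\tau_{vx}\le1/2$.
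> 4. If $vy$ arrives while $xy$ is stored by step 2 and $vx$ by step 3, declare a **hit** $(v;x,y)$. The edge $vx$ counts all its hits and remembers the first $L^3$.
> 5. When $vx$ expires, let $\hat g_x$ be $4/(p_Y\alpha)$ times its number of hits. If $\hat g_x<2a$, append these hits, with $\hat g_x$, to the list of $v$. The list accepts at most $L^3$ hits for each $y$ and at most $L^6$ in total.
> 6. For each listed hit, retain $vy$. Let $\tilde g_y$ be $16/p_X$ times the number of common neighbors $x'\in X$ of $v$ and $y$ with $\tau_{x'y}\le1/4$ and $\tau_{vx'}>3/4$.
>
> *Rank sampler*
>
> 7. Give each vertex an independent uniform rank in $[0,1]$. At time $\tau$, keep each arrived edge that has an endpoint of rank at most $\rho/\tau$.
> 8. Examine each edge $vy$ at time $\sigma_y=\max\{\tau_{vy},\rho\}$. A **witness** is a common neighbor $x$ of rank at most $\rho/\sigma_y$ with $\tau_{vx},\tau_{xy}\le\sigma_y$. Let $c_y$ be the number of witnesses, and put $q_y=\rho\sigma_y$.
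> 9. If $c_y\ge2L$, give each witness triangle the weight $w=(1-\psi_b(c_y/q_y))/q_y$. Record it for $v$ independently with probability $\min\{1,wL/\Lambda\}$. Keep at most $L^6$ records per vertex.

All windows close by time $3/4$, so the counts in step 6 can be accumulated as the edges $vx'$ arrive. All edges are kept until time $\rho$, so the examinations in step 8 are possible.

An ordered link edge $(x,y)$ produces a hit with probability

$$\pi=p_Xp_Y\alpha/16=L^4/(16\Lambda).$$

The set $X$ is too large for all its edges to be stored together. The window lets those edges take turns in memory. The number of hits is concentrated as long as $g_x=O(a)$ and $g_y=O(b)$.

This creates an imbalance. A link edge with two low-degree endpoints is reliably sampled in both orientations, while one with a high-degree endpoint is reliably sampled in at most one. Step 6 is the adaptive step that distinguishes these cases: it keeps $vy$ because $vy$ closed a sampled triangle, and then measures $g_y$. The rank sampler handles degrees above $b$.

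**Complexity Analysis.** Steps 2 and 3 hold $\widetilde O(m\Lambda^{-3/4}+n)$ edges, and step 7 holds $\widetilde O(m\rho+n)$. The measurements in step 6 reuse the edges of step 2, so each costs one counter. This sharing lets the algorithm adapt at all vertices simultaneously.

## 3 Shrinkage Estimator

We multiply the inverse-probability weight $1/\pi$ of a hit by

$$W(g,g')=\psi_a(g)\big(\psi_b(g')-\tfrac12\psi_a(g')\big)\in[0,1],$$

evaluated at the measured degrees. The estimate at scale $\Lambda$ is

$$Z_\Lambda(\varphi)=\frac1\pi\sum_{\text{listed hits }(v;x,y)}W(\hat g_x,\tilde g_y)\,\varphi(vxy)+\frac\Lambda L\sum_{\text{records }h\text{ of }v}\varphi(h).$$

For each $v$, we select the largest scale with $Z_\Lambda(1)\ge\Lambda/4$, or the scale $\lambda$ if there is none. We return $\hat t_v(\varphi)=Z_\Lambda(\varphi)$ at the selected scale. All proofs are in Appendix A.

**Theorem 1 (Local Estimation).** *Let $0<\varepsilon\le1/4$, $n^{-3}\le\delta\le1/2$ and $\lambda\ge1$. In one pass over a random-order stream, with $n$ and $m$ known, the algorithm uses*

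$$\big(n+m\lambda^{-3/4}+m\beta(\lambda,\delta)\big)\,(\varepsilon^{-1}\log n)^{O(1)}$$

*bits. For every graph, every vertex $v$ and every fixed $\varphi:H_v\to[0,1]$,*

$$\mathbb P\big(|\hat t_v(\varphi)-t_v(\varphi)|>\varepsilon(t_v+\lambda)\big)\le\delta .$$

For a fixed $f\in[0,1]^n$, the choice $\varphi(vxy)=(f_x+f_y)/2$ gives $(Af)_v=2t_v(\varphi)$. The estimate is linear in $f$, so it defines a matrix $\hat A$. Each coordinate of $\hat Af$ is within $2\varepsilon(t_v+\lambda)$ of $(Af)_v$ with probability at least $1-\delta$. With $\delta=n^{-2}$, the triangle weight of any fixed cut $(S,\bar S)$ is therefore estimated within $2\varepsilon\sum_{v\in S}(t_v+\lambda)$, with probability at least $1-1/n$.

## 4 Lower Bounds & Discussion

### 4.1 Arbitrary One-Pass Algorithms

**Theorem 2 (Memory–Confidence Lower Bound).** *There are absolute constants $c,C>0$ with the following property. Let $\lambda\ge C\log^2n$ and $0<\delta\le1/400$. Let $d$ be an integer with $8\lambda\le d\le cn^{1/3}$, and put $m=3d\lfloor n/4\rfloor$. Every $(1/4,\lambda,\delta)$-accurate one-pass algorithm for random-order streams with $n$ vertices and $m$ edges uses at least $c\,m\,\beta(\lambda,\delta)$ bits.*

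In this range $n=O(m/\lambda)$. For constant $\varepsilon\le1/4$ and $n^{-3}\le\delta\le\lambda^{-1/4}$, the optimal memory is therefore $\widetilde\Theta(m\beta)$.

The hard instance has one pair of vertices with about $2\lambda$ common neighbors. With probability of order $\delta$, the edge between them arrives very early. To single out that edge, an algorithm must detect the common neighbors within the same short prefix.

An algorithm that finds one common neighbor can then concentrate its memory on this pair. Averaging the memory over all pairs is therefore valid only when no pair is planted. We construct an auxiliary process that has exactly the unplanted law at each time, but whose transitions are close to the planted ones. The information bounds are then needed only in the unplanted case.

### 4.2 Comparison to Baseline Methods

A reservoir **observes** a triangle when its last edge arrives while the other two are stored. A **lifetime rule** is a function $\ell(e,i)\in\{0,\dots,m-i\}$, which may depend on a random seed. Under this rule, an edge $e$ arriving at position $i$ is in storage at arrivals $i+1,\dots,i+\ell(e,i)$. The rule may hash vertices, use windows, or vary with time.

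An algorithm is **triangle-triggered** if it follows a lifetime rule until its first observation, and reports zero when it observes no triangle. After the first observation it is unrestricted. This class includes adaptive priority sampling for triangles [1], MASCOT [18], TRIÈST [8] and waiting room sampling [20]. It also includes Algorithm 1.

We say that a reservoir has **size** $s$ if, on every input and at every step, it stores at most $s$ edges in expectation.

**Theorem 3 (Triangle-Triggered Reservoirs).** *Let $\lambda\ge1$ and $8\lambda\le m\le n^2/100$. Every $(1/4,\lambda,1/2)$-accurate triangle-triggered algorithm has size $\Omega(m/\lambda^{3/4})$.*

An algorithm is **fixed-weight** if it follows a lifetime rule throughout and estimates $t_v$ by a sum of nonnegative weights over the observed triangles at $v$. A weight may depend on the seed, on $v$, on the triangle and on its three arrival positions. The Horvitz–Thompson estimators of [8, 18, 20] have this form.

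**Theorem 4 (Fixed Weights).** *There is an absolute constant $c>0$ such that, for $1\le\lambda\le c\sqrt n$ and $n\le m\le n^2/100$, every $(1/100,\lambda,1/400)$-accurate fixed-weight algorithm has size at least $cm/\sqrt\lambda$.*

The sampler of [1] also needs $\Omega(m/\sqrt\lambda)$ edges. Until its first observation it is a uniform reservoir, which observes a given triangle with probability $O(s^2/m^2)$. With fewer edges, it is likely to observe nothing in a graph that has only $\lambda$ triangles, all at one vertex.

**Limitations.** For $\delta>\lambda^{-1/4}$, we do not prove optimality among all algorithms. At small constant $\delta$, our unrestricted bounds are $\Omega(m/\lambda)$ and $\widetilde O(m/\lambda^{3/4})$ in the range of Theorem 2. The results concern triangles only. The logarithmic factors are large, and we make no claim about practical performance.

## 5 Related Work

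The closest work falls into three areas.

*Local Counting.* Becchetti et al. [3] estimate local triangle counts in several passes. Single-pass reservoir methods appear in [8, 18, 20], and priority sampling for subgraphs is developed in [1, 2]. We take from [1] the ideas of retaining edges found in triangles and of shrinking their estimates. Shin [20] keeps recent edges to exploit temporal locality, whereas our window applies to a vertex sample in a stream with no locality. Boldrin and Seshadhri [5] estimate the distribution of clustering coefficients in one pass.

*Global Counting.* In adversarial order, triangles that share one edge force $\Omega(m)$ space [6], and optimal bounds depend on overlap parameters [14]. Sampling two vertex sets at different rates appears in Kallaugher and Price [16], as do lower bounds for non-adaptive samplers that must see a triangle. Heavy and light edges are treated separately in [7, 19].

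Our rank sampler adapts the heavy-edge detection of McGregor and Vorotnikova [19]. The early heavy edge in Theorem 2 also comes from their $\Omega(m/\sqrt T)$ lower bound, which concerns polynomially small failure probability. For $\delta\gg\lambda^{-1/2}$, the prefix already contains many common neighbors of the planted pair, and the new step is to show that a small memory cannot use them. Recent random-order algorithms [10, 11] remove the need to know $T$, but do not improve the square-root bound.

*Estimation and Indistinguishability.* The factor-of-two correction in $W$ follows the approach of Goldreich and Ron [13] to average degree. Scale selection follows Lepski [17]. Lemma 3 is an elementary form of the Hellinger-process bounds of [15]. Dinur [9] proves a related memory bound for detecting collisions in a random stream.

## Broader Impact

This work is theoretical. It shows that the memory needed for local graph statistics can depend polynomially on the required confidence. Systems that act on individual estimates, such as spam filters, should not infer reliability at every vertex from good average accuracy.

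## A Theorem Proofs

### Proof of Theorem 1

Constants in $O(\cdot)$ are absolute. If $S$ is a sum of independent $[0,1]$ variables and $\mathbb ES=\mu$, Bernstein's inequality gives

$$|S-\mu|\le\eta\max\{\mu,L\}\tag{1}$$

except with probability $2e^{-\eta^2L/3}\le n^{-30}$. We need a version of (1) for sums indexed by a graph.

**Lemma 1.** *Consider a graph on at most $n$ vertices, with mutually independent variables $\xi_x$ on its vertices and $\zeta_{xy}$ on its edges. For each edge, let $h_{xy}\in[0,1]$ be a function of $(\xi_x,\xi_y,\zeta_{xy})$. Suppose that $\mathbb E[\sum_yh_{xy}\mid\xi_x]\le D$ always holds, where $D\ge L$. Let $S$ be the sum of $h_{xy}$ over all edges, and put $M=\max\{\mathbb ES,LD\}$. Then $|S-\mathbb ES|=O(\eta M)$ except with probability $O(n^{-28})$.*

*Proof.* Order the vertices, and set

$$B_y=\sum_{x<y}\mathbb E[h_{xy}\mid\xi_x,\xi_y],\qquad C_y=\mathbb E[B_y\mid(\xi_x)_{x<y}].$$

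We have $\sum_yC_y=\sum_x\mathbb E[\sum_{y>x}h_{xy}\mid\xi_x]$. This is a sum of independent terms in $[0,D]$ with mean $\mathbb ES$. By (1), it is within $\eta M$ of $\mathbb ES$.

Given $\xi_y$, the variable $B_y$ is a sum of independent $[0,1]$ terms with mean at most $D$. Hence $\mathbb P(B_y>2D)\le n^{-30}$. Put $B'_y=\min\{B_y,2D\}$ and $C'_y=\mathbb E[B'_y\mid(\xi_x)_{x<y}]$. Since $B_y\le n$, we have $\mathbb E\sum_y(C_y-C'_y)\le n^{-28}$. Except with probability $O(n^{-28})$, therefore, $B'_y=B_y$ for all $y$ and $0\le\sum_y(C_y-C'_y)\le1$.

Freedman's inequality [12] states that a martingale $N$ started at zero, with increments bounded by $R$ and predictable variance $V$, satisfies

$$\mathbb P(|N|\ge z,\ V\le V_0)\le2\exp\big(-z^2/(2V_0+2Rz/3)\big).$$

Apply it to $\sum_y(B'_y-C'_y)$. Here $R=2D$, and $V\le2D\sum_yC_y\le4DM$ on the event above. The martingale is thus at most $\eta M$ in absolute value, except with further probability $2e^{-\eta^2L/10}\le 2n^{-40}$. So $\sum_yB_y=\mathbb ES+O(\eta M)$.

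Finally, given all the $\xi_x$, the variable $S$ is a sum of independent $[0,1]$ terms with mean $\sum_yB_y$. Apply (1) once more. ∎

Fix $v$, $\varphi$ and a scale $\Lambda\ge t_v$. Below we assume that every application of (1) and Lemma 1 succeeds. Over all scales, and for both $\varphi$ and the constant function $1$, there are $O(n^2)$ applications. Their total failure probability is at most $n^{-4}\le\delta/2$, since $L^8\le n^2$ forces $n$ to be large. We will use the identities

$$ap_Y\alpha=ap_X=L^3,\qquad bp_X\alpha=L^2.$$

**(I) Measured degrees.** Condition on $x\in X$ and on a value of $\tau_{vx}$ in $(1/4,1/2]$. The number of hits $(v;x,\cdot)$ is then $\mathrm{Bin}(g_x,p_Y\alpha/4)$. The count in step 6 can be defined for every neighbor $y$, whether or not it is listed, and is $\mathrm{Bin}(g_y,p_X/16)$. By (1), every measured degree $\hat g$ satisfies $|\hat g-g|\le\eta\max\{g,a\}$, where $g$ is the true degree. For $\theta\in\{a,b\}$, this implies

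$$|\psi_\theta(\hat g)-\psi_\theta(g)|\le3\eta,\qquad\text{and both terms vanish if }g>3\theta.\tag{2}$$

Call an ordered link edge $(x,y)$ *regular* if $g_x\le3a$ and $g_y\le3b$. By (2), $W(\hat g_x,\tilde g_y)$ and $W(g_x,g_y)$ differ by at most $8\eta$ on regular hits. Both vanish on all other hits.

**(II) The window sampler.** Let $\kappa_{xy}\in[0,1]$ be fixed coefficients supported on regular pairs. Apply Lemma 1 to the link of $v$, with $\xi_x=(1_{x\in X},1_{x\in Y},\tau_{vx})$, $\zeta_{xy}=\tau_{xy}$ and

$$h_{xy}=\kappa_{xy}1_{(v;x,y)\text{ is a hit}}+\kappa_{yx}1_{(v;y,x)\text{ is a hit}}.$$

The two hits are mutually exclusive, so $h_{xy}\le1$. Given $\xi_x$, the expected number of regular hits involving $x$ is at most

$$3a\,p_Y\alpha/4+3b\,p_X\alpha/4\le L^3.$$

We may thus take $D=L^3$. The total mean is at most $2\Lambda\pi\le L^4$, so $M=L^4=16\pi\Lambda$. Hence

$$\frac1\pi\sum_{\text{hits }(v;x,y)}\kappa_{xy}=\sum_{(x,y)}\kappa_{xy}+O(\eta\Lambda).\tag{3}$$

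In particular, there are $O(L^4)$ regular hits.

We next check that the list limits discard only hits of weight zero. Every hit offered to the list has $g_x\le3a$.

- If $g_y\le3b$, then given $\xi_y$ the hits $(v;\cdot,y)$ are independent, with total mean at most $L^2$. There are at most $2L^2\le L^3$ of them.
- The expected number of vertices $y\in Y$ with $g_y>3b$ is at most $(2\Lambda/3b)p_Y\le L^2$. There are at most $2L^2$ of them, and they occupy at most $2L^5$ places.

So the overall limit $L^6$ is not reached, and the limit for each $y$ affects only irregular hits.

Apply (3) with $\kappa_{xy}=W(g_x,g_y)\varphi(vxy)$, and use (I) with the bound on the number of regular hits. The first term of $Z_\Lambda(\varphi)$ equals

$$\sum_{(x,y)}W(g_x,g_y)\,\varphi(vxy)+O(\eta\Lambda).\tag{4}$$

**(III) The rank sampler.** Put $g_y(\varphi)=\sum_x\varphi(vxy)$. Given $\tau_{vy}$, the common neighbors of $v$ and $y$ are witnesses independently, each with probability $\sigma_y^2\cdot\rho/\sigma_y=q_y$. By (1), both $c_y$ and the sum of $\varphi$ over witness triangles are within $\eta\max\{q_yg_y,L\}$ of their conditional means.

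If $c_y\ge2L$, then $q_yg_y\ge L$. By (2), the sum of $w\varphi$ over the witnesses of $vy$ is then $(1-\psi_b(g_y))g_y(\varphi)$, up to an error of $4\eta g_y$.

If $c_y<2L$, then $q_yg_y<3L$, and the edge contributes nothing. This agrees with the same expression unless $g_y>b$. Call $y$ *lost* if $g_y>b$ and $q_yg_y<3L$. A lost vertex satisfies

$$\tau_{vy}<\frac{3L}{\rho g_y}\qquad\text{and}\qquad\rho^2g_y<3L.\tag{5}$$

First consider the vertices with $b<g_y\le\Lambda/L$. The variables $(Lg_y/\Lambda)1_{\tau_{vy}<3L/(\rho g_y)}$ are independent and lie in $[0,1]$. There are at most $2\Lambda/b$ of them, so their total mean is at most $6L^2/(\rho b)\le1$. By (1), the lost vertices of this kind have total degree at most $2\eta\Lambda$.

At most $2L$ vertices have $g_y>\Lambda/L$. If $\beta=\lambda^{-1/2}$, the second inequality in (5) shows that none is lost. Otherwise $\rho\ge L^4/(\delta\lambda)$, and by the first inequality the probability that any is lost is at most

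$$\frac{6L^3}{\rho\Lambda}\le\frac{6\delta\lambda}{L\Lambda}.$$

Summed over all scales, this is at most $12\delta/L\le\delta/2$. Assume that none is lost.

Every weight in step 9 satisfies $w\le1/q_y\le g_y/L\le\Lambda/L$, and the weights sum to at most $3\Lambda$. Apply (1) to the recording coins. At most $6L$ triangles are recorded, and recording adds an error of at most $3\eta\Lambda$. The second term of $Z_\Lambda(\varphi)$ therefore equals

$$\sum_y(1-\psi_b(g_y))\,g_y(\varphi)+O(\eta\Lambda).\tag{6}$$

**(IV) Combining the samplers.** In the sum of (4) and (6), the triangle $vxy$ has coefficient

$$W(g_x,g_y)+W(g_y,g_x)+2-\psi_b(g_x)-\psi_b(g_y)\in[0,2].$$

If $g_x\le a$, this coefficient is

$$\big(\psi_b(g_y)-\tfrac12\psi_a(g_y)\big)+\tfrac12\psi_a(g_y)+1-\psi_b(g_y)=1.$$

The same holds if $g_y\le a$. At most $(2\Lambda/a)^2/2=2\Lambda/L^2$ link edges have both degrees above $a$. Hence $Z_\Lambda(\varphi)=t_v(\varphi)+O(\eta\Lambda)$. We choose $\eta$ so that this error is at most $\varepsilon\Lambda/8$.

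**(V) Selecting the scale.** Let $\Lambda_0$ be the smallest scale that is at least $t_v$. If $\Lambda_0>\lambda$, then $t_v>\Lambda_0/2$, so $Z_{\Lambda_0}(1)\ge\Lambda_0/4$. In either case, the selected scale satisfies $\Lambda\ge t_v$. If the selected scale exceeds $\lambda$, then $t_v\ge\Lambda/4-\varepsilon\Lambda/8\ge\Lambda/8$. The error is therefore at most $\varepsilon\max\{t_v,\lambda\}$.

**(VI) Memory.** Apply (1) to the degrees divided by $n$. A vertex sample of rate $p$ then has total degree $O(mp+nL)$.

- Given $X$, step 2 stores at most $\sum_{y\in Y}|N(y)\cap X|$ edges, where $N(y)$ is the neighborhood of $y$. By (1), this is $O(mp_Xp_Y+nL)$.
- Cover $[0,1]$ by consecutive intervals of length $\alpha$. Given $X$, each receives $O(mp_X\alpha+nL)$ edges incident to $X$. This bounds step 3.
- For $2^i\rho\le\tau\le2^{i+1}\rho$, step 7 holds only edges that arrived by time $2^{i+1}\rho$ and have an endpoint of rank at most $2^{-i}$. There are $O(m\rho+nL)$ of them. The case $i=0$ also covers $\tau<\rho$.

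Each window edge carries $O(L^3)$ words. Each vertex carries $O(L^6)$ words, including its random choices. Summing over $O(\log n)$ scales gives the stated bound, and the algorithm aborts if the bound is exceeded. Generating timestamps, ranks and coins to $O(\log n)$ bits changes the outcome with probability at most $n^{-10}$, which the slack in the failure bounds absorbs. ∎

### Proof of Theorem 2

Write $\mathsf H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. This quantity is jointly convex and does not increase under processing. It is at most each of $2$, $\mathrm{KL}(P\|Q)$ and $\chi^2(P\|Q)$, and $\mathrm{TV}\le\mathsf H$. Let $\mathsf U$ be the uniform distribution on $[q]$, and let $\mathbf 1_x$ be the point mass at $x$.

The first lemma modifies a source that occasionally copies a value, so that its output is exactly uniform.

**Lemma 2.** *For every distribution $\nu$ on $[q]$ and every $0\le\gamma\le1/2$, there are distributions $K_x$ with $\sum_x\nu(x)K_x=\mathsf U$ and*

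$$\sum_x\nu(x)\,\mathsf H^2\big(K_x,\ \gamma\mathbf 1_x+(1-\gamma)\mathsf U\big)\le36\gamma\,\mathrm{KL}(\nu\|\mathsf U).$$

*Proof.* Put $r=q\nu$, $f=r1_{r\le2}$, $z=\nu(r>2)$ and $h=\mathsf H^2(\nu,\mathsf U)$. Pointwise,

$$(f-1)^2\le6(\sqrt r-1)^2,\qquad r1_{r>2}\le12(\sqrt r-1)^2.$$

Hence $\mathrm{Var}_{\mathsf U}(f)\le6h$ and $z\le12h$.

Let $Q$ have density $(1-\gamma f)/(1-\gamma+\gamma z)$ with respect to $\mathsf U$. This is a probability distribution, because $\gamma f\le1$ and $\mathbb E_{\mathsf U}f=1-z$. It satisfies $\chi^2(Q\|\mathsf U)\le4\gamma^2\mathrm{Var}_{\mathsf U}(f)\le12\gamma h$.

Set $K_x=\gamma\mathbf 1_x+(1-\gamma)Q$ if $r(x)\le2$, and $K_x=Q$ otherwise. Then

$$\sum_x\nu(x)K_x=\gamma f\,\mathsf U+(1-\gamma+\gamma z)Q=\mathsf U.$$

By convexity, the squared distance at $x$ is at most $\mathsf H^2(Q,\mathsf U)+2\gamma1_{r(x)>2}$. Its average is at most $12\gamma h+24\gamma h$. ∎

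**Lemma 3.** *Let $P$ and $Q$ be laws of a finite sequence with the same initial distribution. Let $h_i$ be the squared Hellinger distance between their conditional laws at step $i$, given the past. If $\mathbb E_P\sum_ih_i\le z^3$ with $z>0$, then $\mathrm{TV}(P,Q)\le3z$.*

*Proof.* Assume $z<1$. Let $Q'$ follow $Q$ at step $i$ if $h_1+\dots+h_i\le z^2$, and follow $P$ otherwise. Put $h'_i=h_i$ in the first case and $h'_i=0$ in the second. Write $P_i$ and $Q'_i$ for the conditional probabilities of the step taken. Under $P$, each factor of

$$\prod_i\frac{\sqrt{Q'_i/P_i}}{1-h'_i/2}$$

has conditional mean $1$. Also $\prod_i(1-h'_i/2)\ge1-z^2/2$ on every path. Thus $\sum\sqrt{PQ'}\ge1-z^2/2$, which gives $\mathrm{TV}(P,Q')\le z$.

The laws $Q$ and $Q'$ agree on paths with $\sum_ih_i\le z^2$. The other paths have $P$-probability at most $z$ by Markov's inequality, and hence $Q'$-probability at most $2z$. So $\mathrm{TV}(Q,Q')\le2z$. ∎

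**(I) The instance.** Suppose that the algorithm uses $s$ bits. Let $N=\lfloor n/4\rfloor$ and $q=\lfloor N/d\rfloor$. For small $c$, we have $q\ge100d^2$. Take disjoint vertex sets $U,V,V'$ of size $N$, where $V'$ is a copy of $V$. Take also $d$ disjoint *cells* of $q$ further vertices each. Fix a $d$-regular bipartite graph of *candidates* between $U$ and $V$.

The input has $m=3Nd$ slots, each of which produces one edge.

- For $w\in U\cup V$ and $j\in[d]$, the *label slot* $(w,j)$ has a value in $[q]$. It joins $w$ to that vertex of cell $j$.
- For each candidate $e=uv$, a *bit slot* has value $B_e$. It produces $uv$ if $B_e=1$ and $uv'$ otherwise.

A uniform order of the slots gives a uniform order of the edges.

Choose a uniform candidate $e^*=uv$, and write $B^*=B_{e^*}$. Put each cell in $J_0$ independently with probability $1/2$. Put each cell of $J_0$ in $J$ independently with probability $\gamma=4\lambda/d\le1/2$. In the *null* distribution, all slot values are independent and uniform. The *planted* distribution differs only in that $(u,j)$ and $(v,j)$ share one uniform value for each $j\in J$.

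Consider the planted distribution. If $B^*=1$, then $t_u\ge|J|$, and $|J|\ge\lambda$ except with probability $e^{-\lambda/4}\le0.01$. If $B^*=0$, a triangle at $u$ requires a label agreement with another candidate neighbor. This has probability at most $d^2/q\le0.01$. Outside these events, an accurate estimate satisfies $\hat t_u\ge\lambda/2$ exactly when $B^*=1$.

**(II) Conditioning on an early edge.** Put $k=\lceil m\max\{100\delta,\lambda^{-1/2}\}\rceil$ and $\tau=k/m\le1/3$. Let $E_0$ be the set of candidates whose bit slots lie in the first $k$ positions.

Call a placement of the bit slots *typical* if every vertex of $U\cup V$ has degree between $\tau d/2$ and $2\tau d$ in $E_0$. Since $\tau d\ge8\sqrt\lambda$, the hypergeometric Chernoff bound shows that a placement is typical with probability at least $1-ne^{-\sqrt\lambda}\ge1/2$. With probability at least $\tau/4$, therefore, the placement is typical and $e^*\in E_0$.

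Conditionally on this event, the algorithm fails with probability at most $4\delta/\tau\le0.04$. By averaging, fix a typical placement and the algorithm's coins so that this bound still holds. Now $e^*$ is uniform in $E_0$, and the label slots fill the remaining positions in uniform order. The algorithm recovers $B^*$ with probability at least $0.94$.

**(III) A Markov chain.** Let $R_i$ list the first $i$ slots, without their values. Let $M_i$ be the memory after these slots. Call $j\in J_0$ *open* if exactly one of $(u,j)$ and $(v,j)$ has arrived, and let $X_j$ be the value of that slot. Define

$$S_i=\big(e^*,J_0,R_i,B^*,M_i,(X_j)_{j\text{ open}}\big).$$

Under both distributions, $(S_i)$ is a Markov chain with the same initial law. The transitions differ only when the next slot closes an open cell $j$. Its value then has law $\mathsf U$ in the null chain, and $\gamma\mathbf 1_{X_j}+(1-\gamma)\mathsf U$ in the planted chain. This is because membership of $j$ in $J$ is independent of everything seen before it closes. Let $\mu_i$ be the null law of $S_i$.

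**(IV) Information under the null distribution.** For fixed $e^*,J_0,R_i$ and an open cell $j$, put

$$I_{i,j}=I\big(X_j;M_i\mid B^*,(X_{j'})_{j'\ne j\text{ open}}\big).$$

We claim that

$$\mathbb E\sum_{j\text{ open}}I_{i,j}\le4s/N.\tag{7}$$

Fix $e^*$ and $R_i$. Let $\mathcal P$ be the set of all cells in which exactly one of the two slots has arrived, and define $X_j$ for all $j\in\mathcal P$. For $O\subseteq\mathcal P$, put $f(O)=I(X_O;M_i\mid B^*)$. Since the values are independent, the increment

$$f(O\cup\{j\})-f(O)=I(X_j;M_i,X_O\mid B^*),\qquad j\notin O,$$

is nondecreasing in $O$.

Let $F(p)$ be the mean of $f(O)$ when $O$ contains each element of $\mathcal P$ independently with probability $p$. Its derivative is the sum of the expected increments, so $F$ is convex. The open set is $\mathcal P\cap J_0$, and therefore

$$\mathbb E_{J_0}\sum_{j\text{ open}}I_{i,j}=\tfrac12F'(\tfrac12)\le F(1)\le I(\mathcal D_{e^*};M_i).$$

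Here $\mathcal D_e$ consists of $B_e$ and all labels of both endpoints of $e$.

Under the null distribution, the values and the memory do not depend on $e^*$. The variables $\mathcal D_e$ along a matching are independent, so their mutual informations with $M_i$ sum to at most $s$. By König's edge-coloring theorem, $E_0$ is a union of at most $2\tau d$ matchings. Since $|E_0|\ge\tau dN/2$, averaging over $e^*$ proves (7).

The bits are also independent given $R_k$ and all labels. Hence $\sum_{e\in E_0}I(B_e;M_k\mid R_k,\text{labels})\le s$. Writing $S_k^-$ for $S_k$ without $B^*$, we obtain

$$I(B^*;S_k^-)\le s/|E_0|\le6s/(\tau m).\tag{8}$$

**(V) The auxiliary chain.** We modify only the closing transitions of the planted chain. Suppose that slot $i+1$ closes $j$. Let $\nu$ be the conditional law of $X_j$ under $\mu_i$, given all other components of $S_i$. Draw the new value from the distribution $K_{X_j}$ that Lemma 2 provides for $\nu$. At states outside the support of $\mu_i$, keep the planted transition.

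This chain has law $\mu_i$ at every time $i$. Indeed, assume this at time $i$. The choice of the next slot is independent of the values given $R_i$. If the slot closes $j$, Lemma 2 makes its value uniform given all components of $S_i$ except $X_j$. The next state depends only on those components, the slot and its value, because $j$ is no longer open. All other transitions coincide with the null ones. The next state thus has law $\mu_{i+1}$.

During the first $k$ steps, at least $2Nd-k\ge Nd$ label slots remain unused. A given open cell therefore closes with probability at most $1/(Nd)$ per step. For fixed $e^*,J_0,R_i$, the mean of $\mathrm{KL}(\nu\|\mathsf U)$ is $I_{i,j}$.

Let $h_i$ be the squared Hellinger distance between the auxiliary and planted transitions. By Lemma 2 and (7), under the auxiliary chain,

$$\mathbb E\sum_{i\le k}h_i\le k\cdot\frac{36\gamma}{Nd}\cdot\frac{4s}{N}=O\Big(\frac{\tau\lambda s}{m}\Big).$$

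By Lemma 3, the planted law of $S_k$ is within $O((\tau\lambda s/m)^{1/3})$ of $\mu_k$ in total variation.

**(VI) Conclusion.** The slot of $e^*$ has arrived by time $k$, so later transitions do not use $B^*$. The final guess is thus a randomized function of $S_k^-$. By (V), (8) and Pinsker's inequality,

$$0.94\le\frac12+O\Big(\Big(\frac{\tau\lambda s}{m}\Big)^{1/3}+\Big(\frac{s}{\tau m}\Big)^{1/2}\Big).$$

Hence $s=\Omega(m\min\{\tau,1/(\tau\lambda)\})$. Since $\tau=\Theta(\max\{\delta,\lambda^{-1/2}\})$, this is $\Omega(m\beta)$. ∎

### Proof of Theorem 3

Let the reservoir have size $s$. Run it on a triangle-free graph with $m$ edges and uniformly permuted vertex names. It follows its lifetime rule throughout, and the edge at each position is a uniform pair. Summing the storage over all steps gives

$$\mathbb E\,\ell(e,i)\le s\tag{9}$$

for a uniform pair $e$, an independent uniform position $i$ and a random seed.

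Now take any graph with $m$ edges and uniformly permuted names. Fix a triangle at a vertex $v$, and a number $w\ge0$. We claim that

$$\mathbb P\big(\text{the rule observes the triangle, and both its edges at }v\text{ have lifetime}\le w\big)\le\frac{12sw}{m^2}.\tag{10}$$

Consider one of the six orders $e_1,e_2,e_3$ of its edges, with positions $i_1<i_2<i_3$. Observation requires $i_2-i_1\le\ell(e_1,i_1)$. One of $e_1,e_2$ contains $v$ and is still stored at $i_3$, so the event also requires $i_3-i_2\le w$. Reveal the positions in turn and use (9). The probability for this order is at most $sw/((m-1)(m-2))$, and summing over the orders gives (10).

Let $r=\lceil\sqrt\lambda\rceil$. Join a vertex $v$ to all vertices of $K_{r,r}$, and add a disjoint bipartite graph to reach $m$ edges. The assumptions on $n$ and $m$ allow this. Since $t_v=r^2\ge\lambda$, the answer zero is inaccurate. The algorithm must therefore observe a triangle with probability at least $1/2$.

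Its first observation is made under the lifetime rule. Take $w=m/\sqrt r$. Apply Markov's inequality to the $2r$ edges at $v$, and (10) to the $r^2$ triangles:

$$\frac12\le\frac{2rs}{w}+\frac{12r^2sw}{m^2}=\frac{14r^{3/2}s}{m}.$$

Thus $s=\Omega(m/\lambda^{3/4})$. ∎

### Proof of Theorem 4

Suppose that $s<cm/\sqrt\lambda$. We use two graphs. In the first, the link of $v$ is a star with $\lambda$ edges. In the second, it is a matching with $100\lambda$ edges. Each is padded with a disjoint bipartite graph and has uniformly permuted vertex names. We may assume that $\lambda$ is an integer, since rounding it up only weakens the accuracy requirement.

The estimate at $v$ depends only on the seed and on the names and positions in the unpadded graph. Replace these names and positions by independent uniform choices, giving weight zero to any triangle with a repeated name or position. For small $c$, this changes probabilities by $O(\lambda^2/n)\le1/400$.

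Let $\Theta$ consist of the seed and the name of $v$. Call a link vertex $x$ *long* if $vx$ has lifetime above $400s$, and *short* otherwise. Let $\omega_{xy}$ be the weight of $vxy$, taken to be zero if the triangle is not observed. Put

$$\omega^*_{xy}=\min\{\omega_{xy},2\lambda\}\,1_{x\text{ long},\ y\text{ short}},\qquad\mu(\Theta)=\mathbb E[\omega^*_{xy}\mid\Theta].$$

The function $\mu$ is the same for every ordered link edge of either graph.

**(I) The star.** Let $y$ be its center. Each of the following has probability at most $1/400$ in the original experiment:

- The estimate is inaccurate.
- The vertex $y$ is long. This follows from (9).
- A triangle with two short link vertices is observed. By (10), this has probability at most $4800\lambda s^2/m^2\le4800c^2$.

With probability at least $0.99$ in the independent experiment, therefore, $\sum_x\omega^*_{xy}$ equals the estimate and is at least $0.98\lambda$. By Markov's inequality, the conditional probability of this event given $\Theta$ is at least $0.9$ on a set of $\Theta$ of probability at least $0.9$. On that set, $\mu(\Theta)\ge0.88$.

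**(II) The matching.** Fix such a $\Theta$. The estimate is at least the sum of $\omega^*_{xy}+\omega^*_{yx}$ over the $100\lambda$ link edges. These terms are independent. They lie in $[0,2\lambda]$, because at most one of the two summands is nonzero.

The sum has mean $M=200\lambda\mu(\Theta)\ge176\lambda$ and variance at most $2\lambda M$. By Chebyshev's inequality, it is at least $3M/4\ge132\lambda$ with probability at least $0.81$.

An accurate estimate is below $102\lambda$. The algorithm thus fails with probability at least $0.9\cdot0.81-1/400>1/2$, a contradiction. ∎
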